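\documentclass[12pt]{amsart}

\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}

\title[Identifiability of stack-free and orchard networks]{Identifiability of stack-free and orchard phylogenetic networks under the recombination-mutation model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the recombination-mutation model, each site of an alignment evolves on a tree inside a phylogenetic network, and each reticulation switches parent between consecutive sites with probability $p$. Francis and Moulton proved that, for sufficiently small $p$ and sufficiently long alignments, this model distinguishes tree-child networks that have equally many reticulations and no reticulation adjacent to the root. We extend this to all stack-free networks and all orchard networks, and to every $p\ne\frac12$. Neither the number of reticulations nor the numerical parameters need be known, and $p$ may vary between reticulations. The rooted network is determined up to twists at two-arc cuts separating the root from the leaves, which no alignment can detect. We also show that, for nucleotide data and $p<\frac12$, the distribution of just two consecutive sites distinguishes each network in the class of Francis and Moulton from every other phylogenetic network.
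\end{abstract}

\maketitle

\section{Introduction}

Phylogenetic networks describe evolutionary histories in which lineages merge as well as split. Any attempt to estimate such a network from sequences presupposes identifiability: different networks should give different distributions on alignments. Whether they do depends on the model of evolution and on the networks allowed.

Most work on this question treats the sites of an alignment as independent. In that setting, generic identifiability has been established for classes of level-1 networks \cite{GL,GIJ} and level-2 networks \cite{Eng}. Brits, Holtgrefe, van Iersel and Martin \cite{Brits} recently removed the genericity assumption at level 1, and there are also results for a class of galled tree-child networks \cite{AABR}. These theorems allow arbitrary branch lengths and concern the semi-directed network, in which the root has been forgotten.

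Francis and Moulton \cite{FM} took a different route, transferring Thatte's recombination-mutation model for pedigrees \cite{Th} to networks. In this model, denoted $RM(\mu,p)$, every arc has the same mutation parameter $\mu$, and each reticulation switches parent with probability $p$ from one site to the next. Their main result \cite[Corollary 6.3]{FM} concerns tree-child networks with a given number of reticulations, none adjacent to the root. It says that these are distinguished from one another if the alignment length $L$ is large enough and $p$ is then taken small enough. They ask whether this extends to all tree-child networks, to other classes, and to switching probabilities that depend on the reticulation. We know of no later improvement of their theorem.

In this paper we answer these three questions. Our main result, Theorem~\ref{t:main}, applies to all \emph{stack-free} networks, those in which no reticulation is a parent of another, and to all \emph{orchard} networks. Both classes contain the tree-child networks, and the first contains the reticulation-visible networks. Unlike the tree-child class, each has infinitely many members on a fixed set of taxa. We prove that the distribution of alignments of an explicit length determines $\mu$, and determines the rooted network up to an operation that we call a twist. The switching probabilities may be any numbers in $(0,1)$ other than $\frac12$. Twists never change the distribution, so the conclusion cannot be sharpened. In particular, a tree-child network is identifiable exactly when its root does not lie in a triangle (Corollary~\ref{c:tc}).

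Our second result, Theorem~\ref{t:two}, returns to the class considered in \cite{FM} and removes the need for long alignments. For nucleotide data, $L=2$ suffices when $p<\frac12$ and $L=3$ when $p>\frac12$, even if the competing network is arbitrary.

The arguments in \cite{FM,Th} take $p$ so small that recombination is rare along the whole alignment. We instead vary the gaps between sites and extrapolate to gap zero. This recovers the process by which the distances between leaves change along the alignment. We then dismantle the network from below. The reductions of cherries and reticulated cherries are taken from Bordewich and Semple \cite{BS}, and were also used in \cite{FM}. A stack-free network need have neither, and two further reductions are required.

Section~\ref{s:prelim} fixes terminology, and Section~\ref{s:comb} introduces the reductions and twists. Section~\ref{s:tree} describes mutation on a tree. Section~\ref{s:network} defines the network model and proves two lemmas about it. The identifiability theorems are in Section~\ref{s:main}. Section~\ref{s:disc} shows that a single stack can destroy identifiability and lists some open questions.

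\section{Preliminaries}\label{s:prelim}

\subsection{Phylogenetic networks}

Let $X$ be a finite set. A \emph{(phylogenetic) network} on $X$ is a directed acyclic graph without parallel arcs whose vertices are of four kinds: one \emph{root}, of in-degree 0 and out-degree 2; \emph{leaves}, of in-degree 1 and out-degree 0, which are the elements of $X$; \emph{tree vertices}, of in-degree 1 and out-degree 2; and \emph{reticulations}, of in-degree 2 and out-degree 1. If $|X|=1$, the network is a single vertex. As in \cite{Brits}, we require that no vertex other than the root lies on every root-to-leaf path, since whatever lies above such a vertex has no effect on the data. Isomorphisms fix $X$ pointwise. We write $r(N)$ for the number of reticulations of $N$. A vertex counts as its own ancestor and descendant.

A \emph{stack} is an arc joining two reticulations, and a network without one is \emph{stack-free} \cite{SS}. A \emph{tree path} is a directed path in which no vertex after the first is a reticulation. A network is \emph{tree-child} if every vertex has a tree path to a leaf. Tree-child networks are stack-free.

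\subsection{Embedded spanning trees}

Label the two arcs entering each reticulation by 0 and 1. A \emph{state} of $N$ is an element $s$ of the cube $\Omega=\{0,1\}^{r(N)}$. It selects one incoming arc, and hence one parent, for each reticulation. Deleting the unselected arcs leaves a spanning tree $T_s$, in which reticulations have degree at most two. For vertices $a,b$, the \emph{$a$--$b$ path} is the undirected path joining them in $T_s$, and $d_s(a,b)$ is its number of arcs. We use the following evident facts throughout.
\begin{enumerate}
\item[(F1)] A directed path can be made part of $T_s$ by changing only the coordinates of reticulations that lie on it after its first vertex.
\item[(F2)] The $a$--$b$ path consists of ancestors of $a$ or $b$, and depends only on the coordinates of such ancestors.
\item[(F3)] If $T_s$ contains a directed path from $a$ to $c$, and $b$ is not a descendant of $a$ in $N$, then $d_s(b,c)=d_s(b,a)+d_s(a,c)$.
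\end{enumerate}
Primes mark the corresponding objects for a second network $N'$.

\section{Terminal pairs and twists}\label{s:comb}

Let $x,y$ be distinct leaves with parents $u,v$ respectively. We call $(x,y)$ a \emph{terminal pair} in the four cases below. In each case the \emph{reduction} of $N$ is formed by deleting $x$ and $y$ and then proceeding as stated.
\begin{itemize}
\item \emph{Cherry}: $u=v$. This vertex becomes a leaf.
\item \emph{Reticulated cherry}: $v$ is a reticulation and $u$ is one of its parents. Delete the arc $(u,v)$, so that $u$ and $v$ become leaves.
\item \emph{Fork}: $u$ and $v$ are reticulations with exactly one common parent $t$. Delete the arcs $(t,u)$ and $(t,v)$, so that $t,u,v$ become leaves.
\item \emph{Square}: $u$ and $v$ are reticulations with two common parents $t,\tilde t$. Delete $u$ and $v$, so that $t$ and $\tilde t$ become leaves.
\end{itemize}
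The reduction is a network with fewer vertices, although for a fork it has more leaves. Its non-leaf vertices have the same children as in $N$, and it has no new reticulations. It is therefore stack-free, or tree-child, whenever $N$ is. A network is \emph{orchard} if reductions of cherries and reticulated cherries can turn it into a single vertex \cite{ESS,JM}.

\begin{lem}\label{l:terminal}
In a stack-free network, every vertex of out-degree two is an ancestor of both leaves of some terminal pair. Hence a vertex whose only leaf descendant is $x$ is either $x$ or a reticulation that is the parent of $x$.
\end{lem}

\begin{proof}
Take a lowest descendant $t$ of out-degree two. As there are no stacks, each child of $t$ is a leaf or a reticulation whose child is a leaf. The two leaves so obtained are distinct and, in a suitable order, form a terminal pair. The second statement follows, again because there are no stacks.
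\end{proof}

A tree-child network has no fork or square, so it is orchard.

Suppose that a set $B$ of vertices contains $X$, omits the root, is closed under taking descendants, and is entered by exactly two arcs $(a_1,b_1)$ and $(a_2,b_2)$. The \emph{twist} at $B$ replaces these arcs by $(a_2,b_1)$ and $(a_1,b_2)$ respectively, and gives another network on $X$. It is a rooted form of Whitney's operation \cite{Wh}. Networks are \emph{twist equivalent} if a sequence of twists and isomorphisms takes one to the other. When $|X|=2$, the twist at $B=X$ exchanges the two leaves.

\begin{lem}\label{l:twist}
\begin{enumerate}
\item[(i)] A twist changes no distance $d_s(x,y)$ with $x,y\in X$.
\item[(ii)] Let $(x,y)$ be a terminal pair of the same type in $N$ and $N'$, and give corresponding new leaves of the two reductions the same names. If the reductions are twist equivalent, then so are $N$ and $N'$.
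\end{enumerate}
\end{lem}

\begin{proof}
(i) If the paths from the root to $x$ and $y$ in $T_s$ enter $B$ by the same arc, then the $x$--$y$ path lies in $B$ and is unchanged. Otherwise it consists of two paths in $B$, the two entering arcs and the $a_1$--$a_2$ path, both before and after the twist.

(ii) Both networks are recovered from their reductions by attaching the same graph to the new leaves. An isomorphism of reductions therefore extends. A twist at $B$ extends to the twist at the union of $B$ with the deleted vertices.
\end{proof}

For many networks twists do nothing.

\begin{lem}\label{l:rigid}
Suppose that $N$ is stack-free and its root has a leaf as a child, or that $N$ is tree-child and the children of its root are not adjacent. Then every network twist equivalent to $N$ is isomorphic to $N$. If $N$ is tree-child and the children of its root are joined by an arc, then its twist equivalence class has exactly one other member up to isomorphism, obtained by reversing that arc.
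\end{lem}

\begin{proof}
Given $B$, replace it by two leaves, one for each entering arc. The resulting network $U$ is stack-free, or tree-child, if $N$ is. By Lemma~\ref{l:terminal} its leaves form a terminal pair. If they form a cherry, the twist does nothing. Otherwise neither leaf of $U$ is a child of the root, so no leaf of $N$ is.

The only tree-child network on two leaves other than the cherry is a triangle with arcs $(\rho,u),(\rho,v),(u,v)$ and a leaf below each of $u$ and $v$ \cite[Section 3]{FM}. In this case the twist amounts to reversing $(u,v)$. The result is tree-child, and twisting it restores $N$. A leaf reached from $u$ by a tree path in $N$ is reached from the root by a tree path before the twist but not after it. So the two networks are not isomorphic.
\end{proof}

\section{The tree model}\label{s:tree}

Fix an alphabet $\Sigma$ of size $q\ge2$, and let $0<\mu<1/q$. The root of $T_s$ receives a uniformly random letter. Along each arc, the letter changes to each other letter with probability $\mu$. The letters at $X$ form a \emph{character}, whose distribution we denote by $P_s$.

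We use the standard random cluster description of this process. Put $\theta=1-q\mu\in(0,1)$, and declare the arcs of $T_s$ \emph{open} independently with probability $\theta$. Write $a\sim b$ if every arc of the $a$--$b$ path is open, and give the classes of $\sim$ independent uniform letters. We write $\Pr_s$ for probabilities in this experiment, so that $\Pr_s\{a\sim b\}=\theta^{d_s(a,b)}$.

For a given $\mu$, the distribution $P_s$ depends only on the unrooted subtree of $T_s$ spanned by $X$. That subtree is determined by the distances between its leaves \cite[Chapter 7]{SeSt}.

\begin{lem}\label{l:linear}
Let $Y\subseteq X$ with $|Y|\le q$, and let $\mathcal E$ be an event defined by the restriction of $\sim$ to $Y$. There is a linear functional $\ell$, independent of $N$, $s$ and $\mu$, such that $\Pr_s\{\mathcal E\}=\ell(P_s)$.
\end{lem}

\begin{proof}
The partition of $Y$ by letters is a random coarsening of the partition by $\sim$, and its conditional distribution depends only on $q$ and the latter partition. Since $|Y|\le q$, the two partitions coincide with positive conditional probability. The matrix of conditional probabilities is thus triangular with positive diagonal, and can be inverted.
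\end{proof}

\section{Evolution along a network}\label{s:network}

\subsection{Description of the model}

Give each reticulation $v$ a switching probability $p_v\in(0,1)$. Let $S_1,S_2,\dots$ be the Markov chain on $\Omega$ in which $S_1$ is uniform and, at each step, coordinate $v$ flips with probability $p_v$, independently of the others. Given this chain, the characters at different sites are independent, and the one at site $i$ has distribution $P_{S_i}$. We call this model $RM(\mu,\mathbf p)$, and write $D_L(N)$ for the distribution of the first $L$ characters. When every $p_v$ equals $p$, it is the model $RM(\mu,p)$ of \cite{FM}. We do not require the trees $T_s$ to be distinct or to have all their leaves in $X$.

Let $F_v$ be the permutation matrix that flips coordinate $v$. The transition matrix of the chain is
\[
K=\prod_v\big((1-p_v)I+p_vF_v\big).
\]
It is symmetric. For each set $V$ of reticulations, the function $s\mapsto\prod_{v\in V}(-1)^{s_v}$ is an eigenvector with eigenvalue $\prod_{v\in V}(1-2p_v)$, and these functions form a basis.

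For a matrix $A$ indexed by $\Omega$, put $\langle A\rangle=|\Omega|^{-1}\mathbf 1^{\top}A\mathbf 1$. For a real function $g$ on characters, let $\Delta_g$ be the diagonal matrix whose entry at $s$ is the mean of $g$ under $P_s$. If $\chi_i$ denotes the character at site $i$, then
\begin{equation}\label{e:moment}
\mathbb E\big[g_1(\chi_1)\cdots g_L(\chi_L)\big]=\langle\Delta_{g_1}K\Delta_{g_2}K\cdots\Delta_{g_L}K\rangle .
\end{equation}

\subsection{From alignments to distances}

Given positive rates $\kappa_v$, the matrix $Q=\sum_v\kappa_v(F_v-I)$ generates a continuous-time chain $(S_\tau)_{\tau\ge0}$ on $\Omega$, which we start from the uniform distribution. Let $f$ and $f'$ be functions on two cubes, each equipped with rates. We write $f\approx f'$ if the processes $f(S_\tau)$ and $f'(S'_\tau)$ have the same finite-dimensional distributions.

For a real function $\varphi$ of the values, let $[\varphi]$ and $[\varphi]'$ be the diagonal matrices with entries $\varphi(f(s))$ and $\varphi(f'(s))$. Let $\A$ be the algebra of pairs of matrices generated by $(Q,Q')$ and all pairs $([\varphi],[\varphi]')$. The finite-dimensional distributions are given by the expressions $\langle[\varphi_0]e^{\tau_1Q}[\varphi_1]\cdots e^{\tau_kQ}[\varphi_k]\rangle$. Comparing Taylor coefficients shows that
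\begin{equation}\label{e:algebra}
f\approx f'\quad\text{if and only if}\quad\langle A\rangle=\langle A'\rangle\text{ for all }(A,A')\in\A .
\end{equation}
If $f\approx f'$, then $f$ and $f'$ take the same values with the same probabilities. Also, a single flip can change the value of $f$ from $\alpha$ to $\beta\ne\alpha$ exactly when this is possible for $f'$, since the condition for it is $\langle[1_\alpha]Q[1_\beta]\rangle>0$.

For a network with all $p_v\ne\frac12$, we use the rates
\[
\kappa_v=-\tfrac12\log|1-2p_v|>0 .
\]
Let $d$ denote the function $s\mapsto(d_s(x,y))_{x,y\in X}$, and define $\theta^d$ entrywise.

\begin{lem}\label{l:gap}
Let $N$ and $N'$ be networks on $X$ under $RM(\mu,\mathbf p)$ and $RM(\mu',\mathbf p')$, with no switching probability equal to $\frac12$. If $D_L(N)=D_L(N')$ for some $L\ge2^{r(N)}+2^{r(N')}$, then $\theta^d\approx(\theta')^{d'}$.
\end{lem}

\begin{proof}
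We first pass to all lengths, by the classical argument for probabilistic automata \cite{Paz}. Let $W_k\subseteq\R^\Omega\oplus\R^{\Omega'}$ be spanned by the vectors
\[
(\Delta_{g_1}K\cdots\Delta_{g_k}K\mathbf 1,\ \Delta'_{g_1}K'\cdots\Delta'_{g_k}K'\mathbf 1).
\]
Taking $g_{k+1}=1$ gives $W_k\subseteq W_{k+1}$. Moreover $W_{k+1}=\sum_g(\Delta_gK\oplus\Delta'_gK')W_k$, so the sequence is constant once two consecutive terms agree. Counting dimensions gives $W_k\subseteq W_L$ for all $k$. By \eqref{e:moment}, $D_k(N)=D_k(N')$ exactly when the two components of every vector in $W_k$ have equal means. So this equality holds for all $k$.

Putting $g=1$ at intervening sites, we see that
\[
\langle\Delta_{g_0}K^{n_1}\Delta_{g_1}\cdots K^{n_k}\Delta_{g_k}\rangle
\]
is the same for both networks whenever all $n_i\ge1$. By linearity, each $K^{n_i}$ may be replaced by any polynomial in $K$ without constant term, with the same polynomial used for $K'$. No eigenvalue of $K$ or $K'$ is zero. Interpolation therefore gives polynomials $\pi_0,\pi_1$ without constant term such that $\pi_0(\lambda)=1$ and $\pi_1(\lambda)=\log|\lambda|$ for every eigenvalue $\lambda$ of either matrix. Checking on the eigenvectors above gives $\pi_0(K)=I$ and $\pi_1(K)=Q$, and likewise for $K'$.

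It follows that $\langle\cdot\rangle$ agrees on corresponding products of the matrices $Q$ and $\Delta_g$, taken in any order. By Lemma~\ref{l:linear}, for each $x,y\in X$ there is a function $g$ such that $\Delta_g$ and $\Delta'_g$ have entries $\theta^{d_s(x,y)}$ and $(\theta')^{d'_s(x,y)}$. Only finitely many values occur, so every pair $([\varphi],[\varphi]')$ is a polynomial in these pairs. Now apply \eqref{e:algebra}.
\end{proof}

\subsection{Holding reticulations fixed}

The next lemma will let us follow a reduction at the level of processes.

\begin{lem}\label{l:freeze}
Let $f\approx f'$ be functions on cubes $C\times\Omega_0$ and $C\times\Omega_0'$, where $C$ is $\{0,1\}$ or $\{0,1\}^2$. For $c\in C$, let $f^c=f(c,\cdot)$ and $f'^c=f'(c,\cdot)$, with the inherited rates. Suppose that there are a set $Z$ of values and a set $E\subseteq C$ with $f^{-1}(Z)=E\times\Omega_0$ and $f'^{-1}(Z)=E\times\Omega_0'$.
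\begin{enumerate}
\item[(i)] If $E=\{0\}$, then $(f'^0,f'^1)\approx(f^0,f^1)$.
\item[(ii)] If $E=\{00\}$, then $(f'^{01},f'^{10})\approx(f^{01},f^{10})$ or $(f'^{01},f'^{10})\approx(f^{10},f^{01})$.
\item[(iii)] If $E=\{00,11\}$, then $f'^{01}\approx f^{01}$ or $f'^{01}\approx f^{10}$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $Q=G\otimes I+I\otimes Q_0$ and $Q'=G'\otimes I+I\otimes Q_0'$. Let $\B$ be the set of matrices $A$ on $\R^C$ with $(A\otimes I,A\otimes I)\in\A$. It is an algebra containing $I$. It is closed under transposition, because the generators of $\A$ are symmetric. By hypothesis it contains the diagonal indicator matrix $\Pi$ of $E$. In (ii) and (iii), let $O$ be the diagonal indicator matrix of $\{01,10\}$.

Consider (i) and (ii). The probability that $f\in Z$ at both times $0$ and $\tau$ is $\prod_v\frac14(1+e^{-2\kappa_v\tau})$, where $v$ runs over the coordinates of $C$. This function of $\tau$ determines those rates up to order. Exchanging the two coordinates of $C$ in the second cube affects neither the hypothesis nor the conclusion of (ii), so we may assume $G=G'$. Taking commutators with $(Q,Q')$ then shows that $\B$ is closed under $A\mapsto GA-AG$.

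Write $\Pi=ee^\top$, where $e$ is a standard basis vector. If $\xi e^\top\in\B$, then
\[
(G\xi)e^\top=(G\xi e^\top-\xi e^\top G)\Pi+(e^\top Ge)\,\xi e^\top\in\B .
\]
Hence $\B$ contains $\xi\eta^\top=(\xi e^\top)(\eta e^\top)^\top$ for all $\xi,\eta$ in $W=\operatorname{span}\{G^je:j\ge0\}$. The vector $e$ has a nonzero component in every eigenspace of $G$, so $\dim W$ is the number of distinct eigenvalues of $G$. Thus $W=\R^C$, and $\B$ contains all matrices, except in (ii) with equal rates.

Let $J$ be the permutation of $C$ exchanging $0$ and $1$ in (i), or $01$ and $10$ in (ii). In the exceptional case, $W$ is the three-dimensional space fixed by $J$. As $I\in\B$, the algebra $\B$ then contains every matrix commuting with $J$. So in all cases $\B$ contains $G$ and $J$, and in (ii) it contains $O$.

Since $G\in\B$, we have $(I\otimes Q_0,I\otimes Q_0')\in\A$. These matrices generate the chains in which the $C$-coordinates are held fixed. Conjugating by $J\otimes I$ and taking sums of products shows that $\A$ contains the pair of diagonal matrices for any real function of
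\[
h(c,s)=\big(f(c,s),f(Jc,s)\big)
\]
and its counterpart $h'$. We may also multiply by $\Pi\otimes I$ in (i), or $O\otimes I$ in (ii), to restrict the starting state. By \eqref{e:algebra}, the processes given by $h$ and $h'$ have the same law when $c$ is held fixed at $0$ in (i), or at a uniformly chosen element of $\{01,10\}$ in (ii). This proves (i). In (ii), it says that the equal mixture of the laws for $(f^{01},f^{10})$ and $(f^{10},f^{01})$ is the same as its primed counterpart.

In (iii) we have $O=I-\Pi\in\B$. If $\kappa$ is the sum of the two rates on $C$, then
\[
(O\otimes I)Q(O\otimes I)=O\otimes Q_0-\kappa\,O\otimes I .
\]
Applying $\langle\cdot\rangle$ gives $-\kappa/2$, so $\kappa=\kappa'$ and $(O\otimes Q_0,O\otimes Q_0')\in\A$. As before, the equal mixture of the laws for $f^{01}$ and $f^{10}$ is the same as its primed counterpart.

It remains to separate the mixtures in (ii) and (iii). Each component is a function of a stationary irreducible finite chain. So the long-run frequency of any finite-dimensional event almost surely equals its probability in that component. Suppose a primed component differed from both unprimed ones, and choose an event witnessing each difference. That both frequencies take their primed values would have probability at least $\frac12$ in the primed mixture and $0$ in the unprimed one, a contradiction.
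\end{proof}

\section{Main results}\label{s:main}

\subsection{Stack-free and orchard networks}

When we reduce a fork, Lemma~\ref{l:freeze}(ii) will supply every distance in the reduction except one. The induction must therefore allow some distances to be missing. A set $H$ of disjoint two-element subsets of $X$ is \emph{admissible} for $N$ if no member of $H$ is a cherry and no leaf covered by $H$ is the child of a reticulation. Let $d_H$ be the function $d$ with the entries for the pairs in $H$ omitted. Note that a terminal pair never belongs to an admissible set.

\begin{lem}\label{l:recognise}
Let $N$ and $N'$ be stack-free networks on $X$, let $H$ be admissible for both, and suppose $d_H\approx d'_H$. If $(x,y)$ is a fork or a square of $N$, then it is a terminal pair of the same type in $N'$.
\end{lem}

\begin{proof}
No distance involving $x$ or $y$ is omitted. Hence $d'(x,y)\ge4$ in every state, and equality has probability $\frac14$ for a fork and $\frac12$ for a square. In particular the parents $u',v'$ of $x,y$ in $N'$ are distinct and not adjacent.

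Call an undirected path $u',k,v'$ a \emph{link} if it lies in some $T'_s$. Then $d'_s(x,y)=4$ exactly when $T'_s$ contains a link, and $T'_s$ contains at most one. A link with $j$ arcs directed into reticulations is present with probability $2^{-j}$. If $u'$ and $v'$ are both reticulations, the links correspond to their common parents and each has probability $\frac14$. The lemma follows in this case.

Suppose they are not both reticulations. A link with $j=2$ would then contain a stack. So there is exactly one link $u',k,v'$, it has $j=1$, and $(x,y)$ is a square of $N$. By Lemma~\ref{l:terminal} applied to $N'$, there is a third leaf. In what follows $z$ ranges over $X\setminus\{x,y\}$.

In $N$, and hence in $N'$, the distances from $z$ to $x$ and $y$ agree whenever the distance between $x$ and $y$ is $4$. So $k$ has degree three in those trees, and is not a reticulation. By symmetry we may assume that $v'$ is a reticulation and $u'$ is not. Then $d'(x,y)=4$ exactly when $v'$ selects $k$. Thus a flip that lowers $d'(x,y)$ to $4$ changes no $d'(x,z)$, and the same must hold in $N$.

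Apply this to flips of the parent of $x$ in $N$, with $t,\tilde t$ as in the definition of a square. We obtain $d_s(t,z)=d_s(\tilde t,z)$ for all $s$ and $z$. Consequently $d(x,z)=d(y,z)$ in every state of $N$, and so $d'(x,z)=d'(y,z)$ in every state of $N'$. In particular, $d'(y,z)$ does not depend on the coordinate of $v'$. The parents $a,b$ of $v'$ therefore satisfy $d'_s(a,z)=d'_s(b,z)$ for all $s$ and $z$.

Name them so that $b$ is not a descendant of $a$. By (F1) and (F3), no $z$ descends from $a$. As $N'$ is stack-free, $a$ has a second child $c$. The leaf $y$ does not descend from $c$, because neither $a$ nor $b$ does. So $x$ is the only leaf descendant of $c$. Since $u'$ is not a reticulation, Lemma~\ref{l:terminal} gives $c=x$. But then $u'=a$ is adjacent to $v'$, a contradiction.
\end{proof}

\begin{thm}\label{t:distance}
Let $N$ and $N'$ be networks on $X$ with arbitrary positive rates, and let $H$ be admissible for both. Suppose that both networks are stack-free, or that $N$ is orchard and $H=\emptyset$. If $d_H\approx d'_H$, then $N$ and $N'$ are twist equivalent.
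\end{thm}

\begin{proof}
We use induction on the number of vertices of $N$. If $|X|=1$, both networks are single vertices. Otherwise $N$ has a terminal pair $(x,y)$, with parents $u,v$. Under the second hypothesis, choose a cherry or reticulated cherry whose reduction is orchard. We show that $N'$ has a terminal pair of the same type, possibly after a twist, and that the reductions $M,M'$ satisfy the hypotheses of the theorem. Lemma~\ref{l:twist}(ii) then completes the proof.

Throughout, $z$ ranges over $X\setminus\{x,y\}$. Distances between such leaves are unaffected by the reduction. We write $\delta$ for distances in $M$, and $H_0$ for the set of pairs in $H$ that avoid $x$ and $y$. The leaves covered by $H_0$ keep their parents, so $H_0$ is admissible for the reductions.

\smallskip
\emph{Cherry.} We have $d'(x,y)=2$, so $(x,y)$ is a cherry of $N'$. Moreover
\[
\delta(u,z)=d(x,z)-1=d(y,z)-1,
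\]
and likewise for $M'$. At most one of $\{x,z\}$ and $\{y,z\}$ belongs to $H$. Hence $\delta_{H_0}\approx\delta'_{H_0}$.

\smallskip
\emph{Reticulated cherry.} Here $d(x,y)=3$ if $v$ selects $u$, and $d(x,y)>3$ otherwise. So in $N'$ the parents of $x$ and $y$ are joined by an arc that is present in some states and absent in others. Thus $(x,y)$ or $(y,x)$ is a reticulated cherry of $N'$.

Suppose it is $(y,x)$. By admissibility for both networks, $H$ covers neither $x$ nor $y$. If there is a third leaf $z$, then $d(x,y)=3$ implies $d(y,z)=d(x,z)+1$, whereas $d'(x,y)=3$ implies $d'(y,z)=d'(x,z)-1$. This is impossible. So $X=\{x,y\}$, and we twist $N'$ to exchange its leaves.

We may now assume that $(x,y)$ is a reticulated cherry of both networks. In each, label the arc $(u,v)$ by $0$. Lemma~\ref{l:freeze}(i) applies to $f=d_H$ and the event $d(x,y)=3$. Since $H$ does not cover $y$, and
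\[
\delta(u,z)=d^0(y,z)-2,\qquad\delta(v,z)=d^1(y,z)-1,\qquad\delta(u,v)=d^1(x,y)-2,
\]
we obtain $\delta_{H_0}\approx\delta'_{H_0}$.

\smallskip
\emph{Square.} By Lemma~\ref{l:recognise}, $(x,y)$ is a square of $N'$. In each network, let $C$ consist of the coordinates of $u$ and $v$, in that order, with $0$ meaning that $t$ is selected. Lemma~\ref{l:freeze}(iii) applies to the event $d(x,y)=4$. After exchanging the names of $t$ and $\tilde t$ in $N$ if necessary, we have $d_H'^{\,01}\approx d_H^{01}$. Now
\[
\delta(t,z)=d^{01}(x,z)-2,\qquad\delta(\tilde t,z)=d^{01}(y,z)-2,\qquad\delta(t,\tilde t)=d^{01}(x,y)-4,
\]
so $\delta_{H_0}\approx\delta'_{H_0}$.

\smallskip
\emph{Fork.} By Lemma~\ref{l:recognise}, $(x,y)$ is a fork of $N'$. Choose coordinates as for a square. Lemma~\ref{l:freeze}(ii) applies to the event $d(x,y)=4$. Suppose first that its second alternative holds:
\begin{equation}\label{e:swap}
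(d_H'^{\,01},d_H'^{\,10})\approx(d_H^{10},d_H^{01}).
\end{equation}
If $X=\{x,y\}$, then exchanging the leaves of $N'$ turns this into the first alternative. We claim that \eqref{e:swap} is impossible if there is a third leaf.

Let $a$ and $b$ be the parents of $u$ and $v$ other than $t$ in $N$. They are distinct, and neither is a reticulation. In $N'$ we have $d'^{\,01}(x,z)=d'^{\,10}(y,z)$ identically. So \eqref{e:swap} gives $d^{10}(x,z)=d^{01}(y,z)$ identically, that is,
\begin{equation}\label{e:ab}
d_s(a,z)=d_s(b,z)\quad\text{for all $s$ and $z$.}
\end{equation}
Next, \eqref{e:swap} shows that $d^{10}(x,z)$ has the same maximum as $d'^{\,01}(x,z)=d'^{\,00}(x,z)$. The latter is the maximum of $d'(x,z)$ subject to $d'(x,y)=4$, so it equals the maximum of $d^{00}(x,z)$. Therefore
\begin{equation}\label{e:max}
\max_sd_s(a,z)=\max_sd_s(b,z)=\max_sd_s(t,z)\quad\text{for all $z$.}
\end{equation}

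Both statements are symmetric in $a$ and $b$, so assume that $b$ is not a descendant of $a$. By \eqref{e:ab}, (F1) and (F3), no $z$ descends from $a$. The child of $a$ other than $u$ is not $v$, and a directed path from it to a leaf must end at $x$ or $y$. This path avoids $a$ and $b$, so it passes through $t$. Hence $t$ is a proper descendant of $a$.

Fix $z$ and a state maximising $d_s(a,z)$. Use (F1) to include a directed path from $a$ to $t$. The coordinates changed belong to no ancestor of $a$ or $z$, so $d_s(a,z)$ is unchanged. But now (F3) gives $d_s(t,z)>d_s(a,z)$, contradicting \eqref{e:max}. This proves the claim.

We may thus assume $(d_H'^{\,01},d_H'^{\,10})\approx(d_H^{01},d_H^{10})$. We have
\begin{gather*}
\delta(t,z)=d^{01}(x,z)-2,\qquad\delta(u,z)=d^{10}(x,z)-1,\qquad\delta(v,z)=d^{01}(y,z)-1,\\
\delta(t,u)=d^{10}(x,y)-3,\qquad\delta(t,v)=d^{01}(x,y)-3 .
\end{gather*}
Hence $\delta_{H_1}\approx\delta'_{H_1}$, where $H_1=H_0\cup\{\{u,v\}\}$. In each reduction the parents of $u$ and $v$ are distinct and are not reticulations. So $H_1$ is admissible for both, as required.
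\end{proof}

We can now prove our main result.

\begin{thm}\label{t:main}
Let $|X|\ge3$, and let $N$ and $N'$ be networks on $X$, each of which is stack-free or orchard. Consider them under $RM(\mu,\mathbf p)$ and $RM(\mu',\mathbf p')$, where $\mu,\mu'\in(0,1/q)$ and all switching probabilities lie in $(0,1)\setminus\{\frac12\}$. If
\[
D_L(N)=D_L(N')\quad\text{for some }L\ge2^{r(N)}+2^{r(N')},
\]
then $\mu=\mu'$, and $N$ and $N'$ are twist equivalent. If $N$ is orchard and $\mu=\mu'$ is given, the conclusion holds for an arbitrary network $N'$ on $X$.

Conversely, twisting a network while keeping its parameters changes no $D_L$.
\end{thm}

\begin{proof}
By Lemma~\ref{l:gap}, $\gamma d\approx d'$, where $\gamma=\log\theta/\log\theta'$. Suppose that each network is stack-free or orchard and that $\gamma\ne1$. By symmetry we may take $\gamma>1$. Let $(x,y)$ be a terminal pair of $N'$, and let $m,m'$ be the minima of $d(x,y)$ and $d'(x,y)$. Then $2\le m<m'\le4$.

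If $m=2$, then $(x,y)$ is a cherry of $N$, so $d(x,y)$ and $d'(x,y)$ are constant. The only terminal pairs at constant distance are cherries, so $m'=2$, a contradiction. Hence $m=3$ and $m'=4$, and $(x,y)$ is a fork or square of $N'$. For a third leaf $z$, we have $d'(x,z)=d'(y,z)$ whenever $d'(x,y)=4$. So $d(x,z)=d(y,z)$ whenever $d(x,y)=3$. This is impossible in a tree, by parity.

Thus $\mu=\mu'$ and $d\approx d'$. Theorem~\ref{t:distance} applies with $H=\emptyset$, after exchanging $N$ and $N'$ if necessary. It also gives the assertion for arbitrary $N'$. The converse follows from Lemma~\ref{l:twist}(i), since $\mu$ and the distances between leaves determine $P_s$.
\end{proof}

Combining this with Lemma~\ref{l:rigid} gives the following.

\begin{cor}\label{c:tc}
Let $|X|\ge3$, $\mu\in(0,1/q)$ and $p\in(0,1)\setminus\{\frac12\}$. Under $RM(\mu,p)$:
\begin{enumerate}
\item[(i)] The class of stack-free networks on $X$ whose root has a leaf as a child is identifiable.
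\item[(ii)] A tree-child network is distinguished from every other network on $X$, unless the children of its root are joined by an arc. In that case exactly one other network gives the same distributions, namely the one obtained by reversing this arc.
\end{enumerate}
\end{cor}

\subsection{Tree-child networks from two sites}

Write $\omega(a,b)$ for the mean of $\theta^{d_s(a,b)}$ over all states $s$. A leaf \emph{attaches} to a subtree of $T_s$ at the nearest vertex of that subtree. We need one lemma about arbitrary networks.

\begin{lem}\label{l:path}
Let $x,y,z$ be distinct leaves of a network, and suppose that in every state $y$ is at distance exactly $2$ from the $x$--$z$ path. Then $y$ attaches to this path at only two vertices $k_1,k_2$, possibly equal, as the state varies. With $\alpha_i=\omega(x,k_i)$, we have
\[
\omega(x,y)=\frac{\theta^2}{2}(\alpha_1+\alpha_2),\qquad
\omega(y,z)=\frac{\theta^2}{2}\,\omega(x,z)\Big(\frac1{\alpha_1}+\frac1{\alpha_2}\Big).
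\]
\end{lem}

\begin{proof}
Let $v$ be the parent of $y$. It never lies on the $x$--$z$ path. If $v$ is a reticulation, let $k_1,k_2$ be its parents. Then $y$ attaches at whichever one is selected. The $x$--$z$ path does not depend on this selection, so it always contains both.

Suppose instead that $v$ has a second child $c$. We show that $y$ always attaches at the same vertex, which we take as both $k_1$ and $k_2$. If neither $x$ nor $z$ descends from $v$, this is the parent of $v$, by (F2). Otherwise, choose a state in which one of them lies below $v$ in $T_s$. As $v$ is not on their path, both do, and $c$ is the top of that path. So $c$ is a tree vertex, with directed paths to $x$ and $z$ that meet only in $c$.

Suppose some directed path from the root to $x$ or $z$ avoids $v$. It also avoids $c$. Following it until it first meets one of the two paths from $c$, we obtain a state in which exactly one of $x,z$ lies below $v$. This puts $v$ on their path, a contradiction. Thus both lie below $v$ in every state, and $y$ always attaches at $c$.

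In all cases $\omega(x,y)=\frac12\theta^2(\omega(x,k_1)+\omega(x,k_2))$, and similarly for $z$. It remains to show that $\omega(x,z)=\omega(x,k)\,\omega(k,z)$ for any vertex $k$ that is always on the $x$--$z$ path.

Such a vertex lies on all directed paths from the root to $x$, or on all those to $z$. Otherwise, take a path to each that avoids $k$. The first path, together with the part of the second from their last common vertex onwards, lies in some $T_s$, and there the $x$--$z$ path avoids $k$.

Say $k$ lies on all paths from the root to $x$. Then $d_s(x,k)$ depends only on the coordinates of ancestors of $x$ that are proper descendants of $k$. None of these is an ancestor of $k$. Nor is any an ancestor of $z$, since in some $T_s$ both $x$ and $z$ would lie below it and their path would avoid $k$. By (F2), $d_s(x,k)$ and $d_s(k,z)$ depend on disjoint sets of coordinates. They are therefore independent, and their sum is $d_s(x,z)$.
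\end{proof}

\begin{thm}\label{t:two}
Let $q\ge4$ and $\mu\in(0,1/q)$. Let $N$ be a tree-child network on $X$ in which no child of the root is a reticulation, and let $N'$ be any network on $X$. Under $RM(\mu,p)$, the networks are isomorphic if $0<p<\frac12$ and $D_2(N)=D_2(N')$, or if $\frac12<p<1$ and $D_3(N)=D_3(N')$.
\end{thm}

\begin{proof}
Sites $1$ and $3$ have the distribution of two consecutive sites with switching probability $2p(1-p)<\frac12$. So it is enough to treat $p<\frac12$.

In this case $K$ and $K'$ are positive definite. Let $\ell$ be a linear functional on distributions of characters, and let $\xi$ be the vector $(\ell(P_s))_{s\in\Omega}$. By \eqref{e:moment}, $D_2(N)$ determines the mean of $\xi$ and the number $|\Omega|^{-1}\xi^\top K\xi$, which is zero only when $\xi=0$. Lemma~\ref{l:linear} now gives the following.
\begin{quote}
$(*)$ Any linear combination of probabilities $\Pr_s\{\mathcal E\}$, for events concerning $\sim$ on at most four leaves, has the same mean in $N$ and $N'$. If it vanishes in every state of $N$, then it vanishes in every state of $N'$.
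\end{quote}
In particular $\omega$ and $\omega'$ agree on pairs of leaves.

We use induction on the number of vertices of $N$, the case $|X|=1$ being trivial. Let $(x,y)$ be a cherry or reticulated cherry of $N$. We first show that it has the same type in $N'$. For a cherry this is immediate, as $\omega'(x,y)=\theta^2$ forces $d'(x,y)=2$.

Let $(x,y)$ be a reticulated cherry with parents $u,v$, and let $w$ be the other parent of $v$. Then $w$ is not the root. Choose a tree path from $w$ to a leaf $z$. The root has two tree paths to leaves that share only the root. One of them avoids $w$; let $o$ be its leaf. This is the only path from the root to $o$, so $o$ does not descend from $w$. Hence $y,z,o$ are distinct and, by (F3), $w$ lies on the $z$--$o$ path in every state.

Let $u'$ be the parent of $x$ in $N'$. We claim that
\begin{equation}\label{e:claim}
\text{in some $T'_s$, the vertex $u'$ has degree three and $d'_s(u',y)=2$.}
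\end{equation}

Suppose first that $x\in\{z,o\}$. In $N$ both $u$ and $w$ are then always on the $z$--$o$ path, so $\Pr_s\{y\sim z\sim o\}=\theta^2\Pr_s\{z\sim o\}$ for all $s$. By $(*)$ this also holds in $N'$, where it says that $y$ is always at distance $2$ from the $z$--$o$ path. Apply Lemma~\ref{l:path} to this path in both networks. Its two equations determine the sum and product of $\alpha_1$ and $\alpha_2$, and hence determine them up to order. In $N$ one of them is $\omega(x,u)=\theta$. So in some state of $N'$, the leaf $y$ attaches at a vertex $k\neq x$ with $\omega'(x,k)=\theta$. This forces $k=u'$, and \eqref{e:claim} follows.

Now suppose $x\notin\{z,o\}$. In every state of $N$,
\[
\Pr\nolimits_s\{x\sim y\sim z\sim o\}=\theta^2\Pr\nolimits_s\{x\sim z\sim o\}.
\]
By $(*)$, in both networks $y$ is always at distance $2$ from the subtree spanned by $x,z,o$. In a state of either network, let $k$ be the vertex at which $y$ attaches to this subtree, and let $\hat u$ be the parent of $x$. Inclusion and exclusion give
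\begin{align*}
\Pr\nolimits_s\{z\sim o,\ k\not\sim z,\ k\not\sim\hat u\}
={}&\Pr\nolimits_s\{z\sim o\}-\theta^{-2}\Pr\nolimits_s\{y\sim z\sim o\}\\
&-\theta^{-3}\Pr\nolimits_s\{z\sim o,\ x\sim y\}+\theta^{-3}\Pr\nolimits_s\{x\sim y\sim z\sim o\}.
\end{align*}
The left side vanishes if $k=\hat u$ or $k$ is on the $z$--$o$ path. Otherwise it is positive, since the open arcs may be exactly those of that path. It vanishes in every state of $N$, where $k\in\{u,w\}$. By $(*)$, in every state of $N'$ either $k=u'$ or $k$ is on the $z$--$o$ path.

The second possibility is equivalent to the vanishing of the non-negative quantity $\theta^2\Pr_s\{z\sim o\}-\Pr_s\{y\sim z\sim o\}$. This has positive mean in $N$, because $u$ is an ancestor of neither $z$ nor $o$. So it has positive mean in $N'$, and $k=u'$ in some state. This proves \eqref{e:claim}.

By \eqref{e:claim}, $u'$ is not a reticulation and is joined by an arc to the parent of $y$. That arc is absent in some state, because $\omega'(x,y)=\omega(x,y)<\theta^3$. Hence $(x,y)$ is a reticulated cherry of $N'$.

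Let $M,M'$ be the reductions. Then $M$ is tree-child and no child of its root is a reticulation, so it remains to prove $D_2(M)=D_2(M')$. Let $\Phi$ be the linear map on distributions of characters that generates letters at $x$ and $y$ from those at their parents, and then forgets the latter. It is injective, since the mutation matrix of an arc is invertible. For a cherry, $D_2(N)=(\Phi\otimes\Phi)D_2(M)$.

For a reticulated cherry, let $\Psi$ be the linear map that replaces the letter at $v$ by one generated from the letter at $u$ along a single arc. Conditioning on the parent selected by $v$ at each site gives
\[
D_2(N)=(\Phi\otimes\Phi)\Big(\frac{1-p}2\,(I\otimes I+\Psi\otimes\Psi)+\frac p2\,(I\otimes\Psi+\Psi\otimes I)\Big)D_2(M).
\]
As $\Psi^2=\Psi$, the eigenvalues of the middle factor lie in $\{\frac{1-p}2,\frac12,1\}$, so it is invertible. The same formulas hold for $N'$ and $M'$. Hence $D_2(M)=D_2(M')$. By induction $M$ and $M'$ are isomorphic, and the isomorphism extends to $N$ and $N'$.
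\end{proof}

\section{Discussion}\label{s:disc}

We have determined which stack-free and orchard networks the recombination-mutation model can distinguish. The conclusion of Theorem~\ref{t:main} can fail as soon as a single stack is allowed. Consider the networks on $\{x,y\}$ with arcs
\begin{align*}
N_1:&\quad(\rho,a),(\rho,v),(a,u),(a,t),(t,u),(t,v),(u,x),(v,y);\\
N_2:&\quad(\rho,b),(\rho,c),(b,x),(b,k),(c,k),(c,h),(k,h),(h,y).
\end{align*}
In $N_1$, the distance between the leaves is $5$ if $u$ selects $a$. Otherwise it is $4$ or $6$, according to the selection at $v$. In $N_2$ it is $5$ if $h$ selects $c$. Otherwise it is $4$ or $6$, according to the selection at $k$. So the two networks have the same distributions under every $RM(\mu,p)$, and this remains true if $y$ is replaced in both by the same rooted tree. Twists of $N_1$ can only exchange the subtrees below $u$ and $v$, and so leave it stack-free, whereas $N_2$ has the stack $(k,h)$. It would be interesting to find a list of operations that accounts for all such coincidences.

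Two questions about the parameters remain open. At $p=\frac12$ the sites are independent and $K$ is singular, so our arguments do not apply. We do not know whether a single site identifies tree-child networks up to twists for every $\mu$. Also, the alignment length in Theorem~\ref{t:main} is exponential in the number of reticulations, and Theorem~\ref{t:two} suggests that much shorter alignments may suffice.

Finally, as in \cite{FM}, all arcs share one mutation parameter. This is what allows the position of the root and the directions of arcs in triangles to be detected. With arbitrary branch lengths, different networks can display exactly the same weighted trees \cite{PS}. A natural next step is to determine how much of a stack-free network can be recovered from linked sites in that setting.

\begin{thebibliography}{99}

\bibitem{AABR} E.~S. Allman, C. An\'e, H. Ba\~nos and J.~A. Rhodes, Beyond level-1: identifiability of a class of galled tree-child networks, \emph{Bull. Math. Biol.} 87 (2025).

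\bibitem{BS} M. Bordewich and C. Semple, Determining phylogenetic networks from inter-taxa distances, \emph{J. Math. Biol.} 73 (2016), 283--303.

\bibitem{Brits} J. Brits, N. Holtgrefe, L. van Iersel and S. Martin, On tree-network distinguishability and full identifiability of phylogenetic networks, arXiv:2607.12919 (2026).

\bibitem{Eng} A.~K. Englander, M. Frohn, E. Gross, N. Holtgrefe, L. van Iersel, M. Jones and S. Sullivant, Identifiability of phylogenetic level-2 networks under the Jukes--Cantor model, bioRxiv preprint (2025).

\bibitem{ESS} P.~L. Erd\H{o}s, C. Semple and M. Steel, A class of phylogenetic networks reconstructable from ancestral profiles, \emph{Math. Biosci.} 313 (2019), 33--40.

\bibitem{FM} A. Francis and V. Moulton, Identifiability of tree-child phylogenetic networks under a probabilistic recombination-mutation model of evolution, \emph{J. Theoret. Biol.} 446 (2018), 160--167. Numbering refers to arXiv:1712.04223.

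\bibitem{GIJ} E. Gross, L. van Iersel, R. Janssen, M. Jones, C. Long and Y. Murakami, Distinguishing level-1 phylogenetic networks on the basis of data generated by Markov processes, \emph{J. Math. Biol.} 83 (2021).

\bibitem{GL} E. Gross and C. Long, Distinguishing phylogenetic networks, \emph{SIAM J. Appl. Algebra Geom.} 2 (2018), 72--93.

\bibitem{JM} R. Janssen and Y. Murakami, On cherry-picking and network containment, \emph{Theoret. Comput. Sci.} 856 (2021), 121--150.

\bibitem{PS} F. Pardi and C. Scornavacca, Reconstructible phylogenetic networks: do not distinguish the indistinguishable, \emph{PLoS Comput. Biol.} 11 (2015), e1004135.

\bibitem{Paz} A. Paz, \emph{Introduction to Probabilistic Automata}, Academic Press, 1971.

\bibitem{SS} C. Semple and J. Simpson, When is a phylogenetic network simply an amalgamation of two trees?, \emph{Bull. Math. Biol.} 80 (2018), 2338--2348.

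\bibitem{SeSt} C. Semple and M. Steel, \emph{Phylogenetics}, Oxford University Press, 2003.

\bibitem{Th} B.~D. Thatte, Reconstructing pedigrees: some identifiability questions for a recombination-mutation model, \emph{J. Math. Biol.} 66 (2013), 37--74.

\bibitem{Wh} H. Whitney, 2-isomorphic graphs, \emph{Amer. J. Math.} 55 (1933), 245--254.

\end{thebibliography}

\end{document}
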